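\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}

\renewcommand{\phi}{\varphi}
\renewcommand{\setminus}{\smallsetminus}
\newcommand{\Cu}{C_{\uparrow}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Conf}{\mathit{Conf}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\solid}{\mathit{solid}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\EG}{\mathsf{EG}\,}
\newcommand{\AF}{\mathsf{AF}\,}
\newcommand{\EGF}{\mathsf{EGF}\,}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\step}[1]{\xrightarrow{#1}}

\begin{document}

\title{On recognizing the decidable $\mu$-calculus properties
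of lossy channel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Recognizing the decidable properties of lossy channel systems}
\institute{}
\maketitle

\begin{abstract}
We determine, for each individual formula of the modal $\mu$-calculus,
whether its model-checking problem on lossy channel systems is decidable.
The answer depends only on the existence of certain finite Kripke
structures, called obstructions, and recognizing the decidable formulae is
EXPTIME-complete. So is recognizing the formulae whose set of satisfying
configurations can be computed. A single abstraction-refinement procedure
solves every decidable case. These results are for the usual semantics,
where each step may be followed by message losses. The classification is
the same for one-channel systems as for systems with several channels,
regular guards and regular atomic propositions.
\end{abstract}

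\section{Introduction}

\emph{Lossy channel systems} (LCS's)~\cite{Fin94,AJ96a} are finite-state
programs communicating over unbounded fifo channels from which messages may
vanish. They are a central example of well-structured transition
systems~\cite{ACJT00,FS01}, and they lie very close to the border of
decidability. Safety and inevitability are decidable~\cite{AJ96a}, but
recurrent reachability is not~\cite{AJ96b}. The configurations that satisfy
an inevitability property form a regular set, but this set cannot be
computed~\cite{May03}.

All these properties are \emph{fixpoints}. Baier, Bertrand and
Schnoebelen~\cite{BBS06} traced many of the positive results to one
theorem: over a well-quasi-ordered set, a fixpoint computation stops when
recursion is guarded by suitable closure operators. For LCS's this covers
the formulae of the modal $\mu$-calculus in which every least-fixpoint
variable is separated from its binder by a $\Diamond$, and every
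greatest-fixpoint variable by a $\Box$.

Guardedness is only a sufficient condition, and one would like to know
which fixpoint properties can be verified \emph{by any method at all}. The
answer cannot be read off the operators or the subformulae. In CTL$^*$
notation, the properties
\begin{equation}
\tag{*}\label{eq-intro}
\EF\EG a \qquad\text{and}\qquad \EGF\neg a
\end{equation}
are both undecidable, yet their disjunction is decidable. The set defined
by $\AF a$ is not computable, yet the one defined by $\Diamond\AF a$ is.

\paragraph*{\bf Our contribution.}
We answer the question for the whole modal $\mu$-calculus. We consider
systems in which every step may be followed by arbitrary losses, and whose
guards and atomic propositions are regular sets. For a fixed formula
$\phi$, let $\MC(\phi)$ be the problem whether a given configuration of a
given system satisfies $\phi$. We define \emph{obstructions} for $\phi$ by
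means of two games that do not mention channels, and prove the following.
\begin{enumerate}
\item If $\phi$ has an obstruction, then $\MC(\phi)$ is $\Sigma^0_1$-hard,
even with one channel, no guards, and propositions that depend only on the
control location. Otherwise $\MC(\phi)$ is in $\Pi^0_1$
(Theorem~\ref{th-dichotomy}). Thus $\MC(\phi)$ is decidable iff neither
$\phi$ nor $\neg\phi$ has an obstruction.
\item There is one model-checking procedure that decides $\MC(\phi)$
whenever some algorithm does (Theorem~\ref{th-local}).
\item Obstructions also characterize the formulae whose set of satisfying
configurations is computable (Theorem~\ref{th-global}).
\item Whether $\MC(\phi)$ is decidable, and whether that set is computable,
can be decided from $\phi$. Both questions are EXPTIME-complete
(Theorem~\ref{th-meta}).
\end{enumerate}
For linear time the criterion becomes topological. An $\omega$-regular
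property of all runs is decidable on deadlock-free systems iff it is the
intersection of an open and a closed set (Theorem~\ref{th-linear}).

The main step is Theorem~\ref{th-complete}, which is not specific to
channels. It says that if the finite abstractions of even one lossy system
all fail to refute a false formula, then their spurious counterexamples can
be turned into an obstruction.

\paragraph*{\bf Related work.}
The guarded calculus of~\cite{BBS06} is developed further in~\cite{BS13}.
Particular temporal fragments for lossy systems are treated
in~\cite{BM99,KS06}, and particular games in~\cite{ABO03,ACMS14}.
Schnoebelen~\cite{Sch10} surveys the decidability border for lossy counter
machines. These works give sufficient conditions, or settle specific
properties and logics. We know of no earlier classification of all
individual formulae.

Several ingredients are borrowed. Our reduction starts from Mayr's
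structural termination problem, and the idea of gathering space before
running a space-bounded computation comes from~\cite{AJ96b,May03}. Our
abstractions are may/must abstractions with named states, evaluated in the
thorough semantics of Bruns and Godefroid~\cite{BG00}. Enumerating
invariants or abstractions is known to be complete for safety in lossy and
well-structured systems~\cite{Pac87,GRV06}, whereas may/must abstractions
are incomplete for branching time in general~\cite{DN04}. We use ordinal
ranks as in~\cite{SE89,Kla91}. Replacing ``arbitrarily long'' by an
$\omega$-regular winning condition is a device familiar from limitedness
games~\cite{Boj15}.

\section{The mu-calculus on lossy structures}
\label{sec-mu}

A \emph{Kripke structure} $K=(S,\to,\lambda)$ has a labeling
$\lambda:S\to 2^{\AP}$, where $\AP$ is finite. We write $\Post(s)$ for the
set of successors of $s$, which may be empty, and $\Pre(V)$ for the set of
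states with a successor in $V$.

\paragraph*{\bf Formulae and games.}
We present formulae as alternating parity automata~\cite{Wil01}. A
\emph{formula} $\phi$ is a finite graph with a set $Q$ of \emph{nodes} and
an initial node $q_0$. Each node has a priority in $\{0,\ldots,d\}$ and one
of the forms
\[
\top,\quad \bot,\quad a,\quad \neg a,\quad q'\vee q'',\quad
q'\wedge q'',\quad \Diamond q',\quad \Box q'
\qquad (a\in\AP,\ q',q''\in Q).
\]
Closed $\mu$-calculus expressions translate into such graphs in polynomial
time, and there is an effective translation back. The formula $\neg\phi$ is
obtained by dualizing all nodes and adding $1$ to all priorities. We use
the abbreviations $\EF\psi=\mu X.\psi\vee\Diamond X$,
$\EG\psi=\nu X.\psi\wedge\Diamond X$ and $\AF\psi=\mu X.\psi\vee\Box X$.

The game $\G(K)$ for $\phi$ has positions $(s,q)\in S\times Q$. Eve moves
at $\vee$- and $\Diamond$-nodes, and Adam at $\wedge$- and $\Box$-nodes. A
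\emph{Boolean move} leads to $(s,q')$ or $(s,q'')$. A \emph{modal move}
leads to $(s',q')$ for some $s'\in\Post(s)$. At a constant or literal the
play stops, and Eve wins iff it is true in $s$. A player who cannot move
loses. A move from $(s,q)$ has the priority of $q$.

In any graph whose edges have priorities, the \emph{weight} of a finite
path is its largest priority ($0$ for the empty path). An infinite path is
\emph{even} or \emph{odd} according to the largest priority that occurs
infinitely often. Eve wins the even plays and Adam the odd ones.

\begin{fact}[\cite{SE89,EJ91,Zie98,Wil01}]
\label{fact-mu}
\begin{enumerate}
\item $K,s\models\phi$ iff Eve wins $\G(K)$ from $(s,q_0)$. Every position
is won by one of the players, and each player has a positional strategy
that wins from all of that player's winning positions.
\item Satisfiability of formulae is in EXPTIME, and every satisfiable
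formula has a finite model.
\end{enumerate}
\end{fact}

\paragraph*{\bf Lossy structures.}
We need little about well-quasi-orderings (WQO's). Every subset $V$ of a
WQO has a \emph{finite basis}, i.e., a finite $B\subseteq V$ such that each
element of $V$ is above an element of $B$. Sets of ordinals are WQO's, and
so are finite products of WQO's.

\begin{definition}[Lossy structure]
A Kripke structure is \emph{lossy} if $S$ is countable and carries a WQO
$\sqsubseteq$ for which every $\Post(s)$ is finite and downward-closed.
\end{definition}

Writing $\Cu$ for upward closure, downward-closedness amounts to the law
$\Pre(V)=\Pre(\Cu(V))$ that drives the applications in~\cite{BBS06}. We do
not require larger states to simulate smaller ones, and we put no condition
on $\lambda$.

\paragraph*{\bf Two lemmas on graphs.}
The first lemma will confine a player's modal moves to finitely many
targets.

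\begin{lemma}[Finite range]
\label{lem-range}
Let $H$ be a graph whose vertices form a WQO $(V,\leq)$ and whose edges are
colored from a finite set. Let $Z$ be an $\omega$-regular set of color
sequences such that no infinite path of $H$ has its colors in $Z$. Then
there is a map $r:V\to V$ with finite image and with $r(y)\leq y$ for all
$y$, such that $H$ keeps this property when an edge $x\step{c}r(y)$ is
added for every edge $x\step{c}y$.
\end{lemma}
\begin{proof}
Take the product of $H$ with a B\"uchi automaton for $Z$ with initial state
$i_0$. Call a vertex of the product \emph{safe} if no path from it visits
accepting vertices infinitely often. All $(x,i_0)$ are safe. For safe
$\alpha,\beta$, put $\alpha\succ\beta$ if some path from $\alpha$ to
$\beta$ contains an edge with an accepting source. There is no infinite
$\succ$-chain, so
$\rk(\alpha)=\sup\{\rk(\beta)+1\mid\alpha\succ\beta\}$ defines ordinals.
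Give all unsafe vertices a common rank larger than these. Then:
\begin{quote}
an edge from a safe vertex leads to a safe vertex, does not increase the
rank, and decreases it if its source is accepting.
\end{quote}
Put $y'\preceq y$ if $y'\leq y$ and $\rk(y',i)\leq\rk(y,i)$ for all
automaton states $i$. This is a WQO. Choose $r(y)\preceq y$ in a finite
basis of $(V,\preceq)$. The displayed property holds for the new edges too,
so no path from any $(x,i_0)$ in the enlarged product is accepting.
\qed
\end{proof}

The second lemma will let a player follow a strategy in a structure that
only resembles the one it was made for. Let $H$ be a graph with priorities
in $\{0,\ldots,d\}$, and let $T$ be a finite set of vertices. The
\emph{summary} of a vertex $x$ is
\[
\Out(x)=\{(p,y)\mid y\in T\text{ and $H$ has a path of weight $p$ from $x$
to $y$}\}.
\]
There are finitely many summaries. A \emph{pseudo-path} is a sequence of
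edges $h_i=(x_i\step{p_i}y_i)$, $i\in\mathbb{N}$, with
$\Out(y_i)=\Out(x_{i+1})$ for all $i$.

\begin{lemma}[Pseudo-paths]
\label{lem-pseudo}
If $x_i\in T$ for infinitely many $i$, then $H$ has an infinite path that
traverses in order all the $h_i$ with $x_i\in T$, and whose largest
recurring priority is $\limsup_i p_i$.
\end{lemma}
\begin{proof}
Let $i<j$ be consecutive indices with $x_i,x_j\in T$. By downward induction
on $k=j,\ldots,i$, there is a path of weight $\max(0,p_k,\ldots,p_{j-1})$
from $x_k$ to $x_j$, which starts with $h_k$ if $k<j$. Indeed, a path from
$x_{k+1}$ to $x_j$ yields one of the same weight from $y_k$ to $x_j$, since
the summaries agree. Concatenate the paths obtained for $k=i$.
\qed
\end{proof}

\section{Obstructions and finite abstractions}
\label{sec-obs}

\subsection{Obstructions}

A \emph{marked structure} is a Kripke structure $P$, not necessarily lossy,
with an initial state $u_0$ and a partition of its states into \emph{solid}
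and \emph{fragile} ones.

One should imagine $P$ running in lockstep with a hidden lossy machine.
Entering a fragile state requires a step of this machine. Entering a solid
state is always possible, and allows the machine to be reconfigured a
little. If the machine always terminates, nobody can stay among fragile
states forever. Otherwise Eve, given enough consecutive moves, can steer it
into a configuration with an infinite run, although any modal move of Adam
may undo her work. The two games below describe these two situations. Both
are variants of $\G(P)$ and start in $(u_0,q_0)$.

\paragraph*{\bf The short game.}
Adam's modal moves must enter solid states. If a play has infinitely many
modal moves and almost all of them enter fragile states, then Adam wins.
Everything else is as in $\G(P)$.

\paragraph*{\bf The long game.}
Positions carry a \emph{mode}, \emph{low} or \emph{high}, which is
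initially low. Boolean moves keep the mode. Modal moves obey three rules.
\begin{itemize}
\item In high mode Eve may move to any successor, and the mode stays high.
\item In low mode Eve must move to a solid successor, and Adam then chooses
the new mode.
\item Adam may move to any successor and chooses the new mode, except that
a move from low mode into a fragile state keeps the mode low.
\end{itemize}
A play \emph{stalls} if it has infinitely many modal moves and either
\begin{enumerate}
\item[(a)] almost all of them are moves of Eve from low mode to low mode,
or
\item[(b)] almost all of them go from low mode into a fragile state.
\end{enumerate}
Eve wins the plays that stall. The other plays are decided as in $\G(P)$.

\begin{definition}[Obstruction]
An \emph{obstruction} for $\phi$ is a marked structure on which Adam wins
the short game and Eve wins the long game.
\end{definition}

\begin{example}
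\label{ex-efeg}
Let $u_0$ be solid with empty label, let $u_1$ be fragile with label
$\{a\}$, and take the edges $u_0\to u_0$, $u_0\to u_1$ and $u_1\to u_1$.
This is an obstruction for $\EF\EG a$. In the short game Eve loses whether
she stays in $u_0$ or goes to $u_1$. In the long game she loops on $u_0$ as
long as the mode is low, and then moves to $u_1$ and stays there.
\qed
\end{example}

\begin{lemma}
\label{lem-obs}
Whether $\phi$ has an obstruction is decidable in EXPTIME. If it has one,
it has a finite one.
\end{lemma}
\begin{proof}
Treat $\solid$ as a new proposition. Up to the winning condition, each of
the two games is the game of a formula of polynomial size. Indeed, the mode
can be kept in the node, restricted moves can be written
$\Diamond(\solid\wedge\cdot)$ and $\Box(\neg\solid\vee\cdot)$, and Adam's
choice of a mode is a conjunction.

In each game there are at most two disjoint \emph{classes} of modal moves
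such that the parity condition is overruled exactly when there are
infinitely many modal moves, almost all in the same class. Call a modal
move a \emph{break} unless it and the preceding modal move belong to one
class. Store in the node the class, if any, of the preceding modal move,
and the largest priority $m$ seen after the last break, the current move
included. Assuming $d$ even, assign new priorities as follows:
\begin{itemize}
\item Boolean moves keep their priority, and auxiliary moves get $0$;
\item a break gets $m+d+4$;
\item any other modal move gets $d+1$ in the short game and $d+2$ in the
long game.
\end{itemize}
(The priority of a modal move is carried by an auxiliary node, reached once
its class is known.) A play with finitely many modal moves, or with
infinitely many breaks, keeps its parity. The remaining plays are the
overruled ones, and they get the intended winner.

We thus obtain, in polynomial time, formulae $\psi_{\mathrm{short}}$ and
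$\psi_{\mathrm{long}}$ stating that Eve wins the respective game. The
obstructions are the models of
$\psi_{\mathrm{long}}\wedge\neg\psi_{\mathrm{short}}$, and
Fact~\ref{fact-mu} applies.
\qed
\end{proof}

\subsection{Completeness of finite abstractions}

Let $K=(S,\to,\lambda)$ be lossy and let $F\subseteq S$ be finite. In any
Kripke structure whose states include $F$, the \emph{$F$-profile} of a
state $v$ is
\[
\pi_F(v)=\bigl(\lambda(v),\ \Post(v)\cap F,\ \{v\}\cap F\bigr).
\]

\begin{definition}[$F$-model]
An \emph{$F$-model} of $K$ is a Kripke structure $K'$ whose states include
$F$ and such that
\begin{enumerate}
\item every $s\in F$ has the same $F$-profile in $K'$ as in $K$;
\item for every edge $v\to v'$ of $K'$ there is an edge $t\to t'$ of $K$
with $\pi_F(t)=\pi_F(v)$ and $\pi_F(t')=\pi_F(v')$.
\end{enumerate}
We say that $F$ \emph{refutes $\phi$ at $s_0\in F$} if no $F$-model of $K$
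satisfies $\phi$ at $s_0$.
\end{definition}

The $F$-models depend only on finitely much information about $K$.
Refutation is sound because $K$ is an $F$-model of itself. It is preserved
when $F$ grows, because an $F'$-model is an $F$-model whenever
$F\subseteq F'$. Note also that if $F$ contains $s$ and $\Post(s)$, then
$s$ has the same successors in every $F$-model as in $K$.

\begin{theorem}[Completeness]
\label{th-complete}
Assume that $\phi$ has no obstruction. If $K$ is lossy and
$K,s_0\not\models\phi$, then some finite set refutes $\phi$ at $s_0$.
\end{theorem}
\begin{proof}
Suppose that $K,s_0\not\models\phi$ and that no finite set refutes $\phi$
at $s_0$. Take finite sets $s_0\in F_1\subseteq F_2\subseteq\cdots$ with
union $S$. For each $n$, take an $F_n$-model $K_n$ with
$K_n,s_0\models\phi$. We shall mark one of the $K_n$ so that it becomes an
obstruction.

Call the positions in $S\times Q$ \emph{standard}, and let $x_0=(s_0,q_0)$.
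Put $(s,q)\leq(s',q')$ if $s\sqsubseteq s'$ and $q=q'$. This is a WQO.
Since $K$ is lossy,
\begin{equation}
\label{eq-down}
\text{if $x\to y$ is a modal move of $\G(K)$ and $y'\leq y$, then so is
$x\to y'$.}
\end{equation}

\smallskip\noindent
\emph{Step 1: a graph for Adam.}
Let $V_A$ be the set of positions that Adam wins in $\G(K)$, so
$x_0\in V_A$. Let $f$ be a positional strategy that wins from $V_A$. The
moves of Eve and the moves prescribed by $f$ form a graph on $V_A$ with no
even infinite path. Lemma~\ref{lem-range} provides a map $r_A$. Replace
each modal move $x\to f(x)$ by $x\to r_A(f(x))$, which is legal
by~\eqref{eq-down}, and call the result $H_A$. All infinite paths of $H_A$
are odd.

\smallskip\noindent
\emph{Step 2: a graph for Eve.}
Let $W_n$ be the set of positions that Eve wins in $\G(K_n)$, and let $e_n$
be a positional strategy that wins from $W_n$. For standard $x,z$, write
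$x\Rightarrow^n_p z$ if $x\in W_n$ and $\G(K_n)$ has a path of weight $p$
from $x$ to $z$ that follows $e_n$ and \emph{ends with a modal move of
Adam}. The intermediate positions need not be standard.

There are countably many statements of the forms
\[
x\in W_n,\qquad e_n(x)=y,\qquad x\Rightarrow^n_p z
\qquad\qquad(x,y,z\text{ standard}).
\]
After passing to a diagonal subsequence, the truth value of each of them is
eventually constant in $n$. The limit values define a set $V_E\ni x_0$, a
partial map $e$, and relations $\Rightarrow_p$ on $V_E$. A standard
position has finitely many moves in $\G(K)$, and for large $n$ it has the
same moves in $\G(K_n)$. Hence $e$ selects a move of $\G(K)$ at each
position of Eve in $V_E$, the set $V_E$ is closed under $e$ and under
Adam's moves, and constants and literals are true at positions of $V_E$.

The limit relations are downward-closed in their target:
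\begin{equation}
\label{eq-jump}
\text{if $x\Rightarrow_p z$ and $z'\leq z$, then $x\Rightarrow_p z'$.}
\end{equation}
To see this, let $z=(s,q)$ and $z'=(s',q)$. Take any $n$ large enough that
$s,s'\in F_n$ and $x\Rightarrow^n_p z$. The last move of a witnessing path
uses an edge $v\to s$ of $K_n$. So $K$ has an edge $t\to s$ with
$\pi_{F_n}(t)=\pi_{F_n}(v)$. Then
$s'\in\Post(t)\cap F_n=\Post(v)\cap F_n$, and Adam could have moved to $z'$
instead.

Let $H_0$ be the graph on $V_E$ that has Adam's moves in $\G(K)$, the moves
$x\to e(x)$, and a \emph{jump} of priority $p$ from $x$ to $z$ whenever
$x\Rightarrow_p z$. Call jumps and Adam's modal moves \emph{red} edges. For
each edge of $H_0$ and all large $n$, the game $\G(K_n)$ has a path that
follows $e_n$ and has the same endpoints and weight. Therefore a finite
path of $H_0$ from $x$ to $z$ that has weight $p$ and ends with a red edge
gives $x\Rightarrow_p z$. We claim:
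\begin{equation}
\label{eq-even}
\parbox{.82\linewidth}{an infinite path is even if it has infinitely many
red edges, or if it consists of Boolean moves only.}
\end{equation}
A path of Boolean moves uses finitely many positions. For large $n$ it is
thus a play from $W_n$ that follows $e_n$, so it is even. Now suppose that
a path with infinitely many red edges has an odd largest recurring priority
$p$. Among the targets of its red edges, pick $z_0,z_1,\ldots$ such that
the segment from each to the next has weight $p$. There are $i<j$ with
$z_i\leq z_j$. From $z_i\Rightarrow_p z_j$ and~\eqref{eq-jump} we get
$z_i\Rightarrow_p z_i$. For large $n$, repeating this cycle gives an odd
play from $W_n$ that follows $e_n$, which is impossible.

Apply Lemma~\ref{lem-range} to $H_0$, with colors recording priority and
redness, and with $Z$ the set of odd sequences that have infinitely many
red edges. Let $r_E$ be the resulting map. Replace each modal move
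$x\to e(x)$ by $x\to r_E(e(x))$, which is again legal by~\eqref{eq-down},
and call the result $H_E$. It still satisfies~\eqref{eq-even}.

\smallskip\noindent
\emph{Step 3: the marked structure.}
Let $F$ consist of $s_0$ and the finitely many states that occur in the
images of $r_A$ and $r_E$. Let $\Out_A$ and $\Out_E$ be the summaries in
$H_A$ and $H_E$, taken with respect to their vertices in $F\times Q$. Give
them a special value outside $V_A$ and $V_E$ respectively. For $s,t\in S$,
put $s\approx t$ if
\[
\Out_A(s,q)=\Out_A(t,q)\quad\text{and}\quad\Out_E(s,q)=\Out_E(t,q)
\qquad\text{for all }q\in Q.
\]
This equivalence has finitely many classes. Let $F'\supseteq F$ be a finite
set that contains a basis of each class. Finally, fix $n$ so large that
$F'\subseteq F_n$ and that the finitely many statements $x\in W_n$ and
$x\Rightarrow^n_p z$ with $x,z\in F'\times Q$ have their limit values. Let
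$P$ be $K_n$ with initial state $s_0$ and with $F$ as its set of solid
states. It is an $F'$-model of $K$.

A \emph{shadow} of a state $v$ of $P$ is a state of $K$ with the same
$F'$-profile. It has the label of $v$ and the same successors in $F'$. Each
state of $F'$ is its own unique shadow, and is the shadow of no other
state. Moreover:
\begin{equation}
\label{eq-shadow}
\parbox{.82\linewidth}{for each edge $v\to v'$ of $P$ there are a shadow
$t'$ of $v'$ and a state $s'\in F'$ with $s'\approx t'$, such that $s'$ is
a successor of $v$ in $P$ and of every shadow of $v$ in $K$.}
\end{equation}
Indeed, take an edge $t\to t'$ of $K$ with the $F'$-profiles of $v\to v'$.
Choose $s'\sqsubseteq t'$ in the basis of the class of $t'$. Then
$s'\in\Post(t)\cap F'=\Post(v)\cap F'$.

\smallskip\noindent
\emph{Step 4: Adam wins the short game on $P$.}
At a position $(v,q)$, Adam keeps in mind a shadow $t$ of $v$ with
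$(t,q)\in V_A$. He starts with $t=s_0$, and Boolean moves leave $t$
unchanged. At his own positions he copies the move of $H_A$ from $(t,q)$.
If this move is modal, it enters a state of $F$, which is a solid successor
of $v$ and is its own shadow. When Eve makes a modal move to $(v',q')$, he
takes $t'$ and $s'$ from~\eqref{eq-shadow} and adopts the shadow $t'$. Here
$(t,q)\to(s',q')$ is an edge of $H_A$ and $s'\approx t'$. So $(t',q')$ lies
in $V_A$ and has the summary of $(s',q')$.

Adam thus wins all finite plays, and an infinite play yields a pseudo-path
of $H_A$ with the same priorities. If the play has finitely many modal
moves, a suffix of the pseudo-path is a path, so the play is odd. If it
enters solid states infinitely often, it is odd by Lemma~\ref{lem-pseudo}.
In the remaining case Adam wins by the rule of the short game.

\smallskip\noindent
\emph{Step 5: Eve wins the long game on $P$.}
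In low mode Eve proceeds as Adam did, with $H_E$ in place of $H_A$. She
keeps a shadow position in $V_E$ and copies her moves from $H_E$. Her modal
moves enter $F$, as the rules demand. After a modal move of Adam she
updates the shadow by~\eqref{eq-shadow}, and the corresponding edge of
$H_E$ is red.

The mode can turn high only on entering a solid state. The position $x$ at
which this happens equals its shadow position. So
$x\in V_E\cap(F\times Q)$, and $x\in W_n$ by the choice of $n$. From $x$
on, Eve follows $e_n$ as long as the mode is high.

Such a high phase can end only with a modal move of Adam, say from $(v,q)$
to $(v',q')$. Let $p$ be the weight of the phase, this move included. Take
$t'$ and $s'$ from~\eqref{eq-shadow}. Adam could have moved to $(s',q')$,
so $x\Rightarrow^n_p(s',q')$, and therefore $x\Rightarrow_p(s',q')$ by the
choice of $n$. Thus $H_E$ has a jump of priority $p$ from $x$ to $(s',q')$.
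As $s'\approx t'$, the position $(t',q')$ lies in $V_E$ and has the summary
of $(s',q')$. Eve resumes low mode with the shadow $t'$.

This strategy wins all finite plays. It wins the plays that are eventually
high, as these eventually follow $e_n$ inside $W_n$. Any other play yields
a pseudo-path of $H_E$, with one edge for each move made in low mode and
one jump for each high phase. The pseudo-path and the play have the same
largest recurring priority. If the play has finitely many modal moves, it
is even by~\eqref{eq-even}. If it stalls, Eve wins.

Assume that neither holds. Then the pseudo-path has infinitely many red
edges, and infinitely many edges with source in $F\times Q$. This is clear
if there are infinitely many high phases. Otherwise the play is eventually
low. The failure of (a) then gives infinitely many modal moves of Adam, and
the failure of (b) gives infinitely many moves into solid states. Next, in
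our pseudo-path, a non-red edge with source in $F\times Q$ is followed by
an edge with source in $F\times Q$. Hence infinitely many \emph{red} edges
have their source in $F\times Q$. Lemma~\ref{lem-pseudo} now gives a path
of $H_E$ with infinitely many red edges and with the parity of the play.
By~\eqref{eq-even} the play is even.

Thus $P$ is an obstruction for $\phi$, contrary to the assumption.
\qed
\end{proof}

\section{Verification of lossy channel systems}
\label{sec-lcs}

\subsection{Channel systems and their abstractions}

We use the model of~\cite{BBS06}. A channel system has finitely many
locations, channels, messages and rules. A \emph{configuration} consists of
a location and a word for each channel, and $\Conf$ is the set of
configurations. A \emph{region} is a finite union of sets
$\{\ell\}\times R_1\times\cdots\times R_k$, where $\ell$ is a location and
each channel is assigned a regular language $R_i$.

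A rule $\ell\step{G:\mathit{op}}\ell'$ has a region $G$ as its guard. Its
operation appends a message to a channel ($c!m$), removes one from the head
of a channel ($c?m$), or does nothing ($\surd$). A \emph{step} fires a rule
whose guard holds, and then deletes any number of messages. Deadlocks are
allowed.

A \emph{system} $\LL$ is such a channel system together with a region for
each atomic proposition. It is \emph{plain} if it has one channel and no
guards, and its labels depend only on the location.

Order configurations by equality of locations and by the subword ordering
on each channel. By Higman's Lemma, every system is then a lossy structure.
We use the following standard facts~\cite{AJ96a,BBS06}. Regions are
effectively closed under Boolean operations, $\Pre$ and $\Pre^*$. Their
emptiness is decidable. Every upward-closed set is a region.

We write $\sem{\phi}$ for the set of configurations that satisfy $\phi$.
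The problem $\MC(\phi)$ asks, given $\LL$ and $\sigma\in\Conf$, whether
$\sigma\in\sem{\phi}$.

\begin{lemma}
\label{lem-effective}
Given a system, a formula $\phi$, a finite $F\subseteq\Conf$ and
$\sigma\in F$, one can decide whether $F$ refutes $\phi$ at $\sigma$.
\end{lemma}
\begin{proof}
The configurations with a given $F$-profile $\pi$ form a computable region
$R_\pi$, since they are a Boolean combination of labels, singletons, and
sets $\Pre(\{s\})$. So we can compute the set $E$ of pairs $(\pi,\pi')$
with $R_\pi\cap\Pre(R_{\pi'})\neq\emptyset$.

For each $s\in F$ introduce a nominal $n_s$, i.e., a proposition that holds
in exactly one state. Having profile $\pi$ is expressed by a Boolean
combination $\chi_\pi$ of propositions and of the formulae $n_s$ and
$\Diamond n_s$. Up to isomorphism, the $F$-models that satisfy $\phi$ at
$\sigma$ are the structures in which every state satisfies
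\[
(n_\sigma\rightarrow\phi)\ \wedge\
\bigwedge_{s\in F}\bigl(n_s\rightarrow\chi_{\pi_F(s)}\bigr)\ \wedge\
\bigwedge_{\pi}\Bigl(\chi_\pi\rightarrow
\Box\bigvee_{(\pi,\pi')\in E}\chi_{\pi'}\Bigr).
\]
Satisfiability is decidable for the $\mu$-calculus with nominals and a
universal modality~\cite{SV01}.
\qed
\end{proof}

\paragraph*{\bf The refinement procedure.}
On input $\LL$, $\sigma$ and $\phi$, do the following for $n=0,1,2,\ldots$
Let $F$ consist of $\sigma$ and all configurations with at most $n$
messages. If $F$ refutes $\phi$ at $\sigma$, answer ``no''. If $F$ refutes
$\neg\phi$ at $\sigma$, answer ``yes''. The procedure may run forever, but
its answers are correct.

\subsection{From obstructions to undecidability}

Call a channel system \emph{immortal} if it has an infinite run from some
configuration. The next lemma is essentially due to Mayr~\cite{May03}. We
include a proof of the version we need.

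\begin{lemma}
\label{lem-immortal}
Immortality is $\Sigma^0_1$-hard for systems with one channel and no
guards.
\end{lemma}
\begin{proof}
Let $M$ be a deterministic Turing machine. We define a relation $\vdash$
between nonempty words of equal length. A word has two tracks, holding a
configuration of $M$ and a binary counter. If the configuration is not
halting, $\vdash$ performs one step of $M$ and increments the counter,
provided neither track overflows. If it is halting, $\vdash$ restores the
initial configuration on blank tape and resets the counter. An infinite
$\vdash$-chain must contain two resets, so such a chain exists iff $M$
halts on blank tape. The relation is recognized by a letter-to-letter
transducer over some alphabet $\Gamma$.

The system $\BB$ has messages $(\Gamma\cup\{\#\})\times\{0,1\}$, and it
alternates reads and writes. It stores a transducer state and a bit $i$. On
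reading $(\gamma,i)$ with $\gamma\in\Gamma$, it takes a transition
$\gamma/\gamma'$ of the transducer and writes $(\gamma',1-i)$. On reading
$(\#,i)$ in a final state, it writes $(\#,1-i)$, flips $i$, and restarts
the transducer. An infinite chain $w_0\vdash w_1\vdash\cdots$ gives an
infinite run from the contents $w_0\#$ with all bits $0$.

Conversely, an infinite run has finitely many losses, because reads and
writes alternate. After the last loss it must process a $\#$, as otherwise
it would block, at the latest on a message it wrote itself. At that point
the channel holds $w_1\#\cdots w_k\#$, ignoring bits. From then on these
blocks are replaced in turn by $\vdash$-successors, forever. So there is an
infinite chain.
\qed
\end{proof}

\begin{lemma}
\label{lem-hard}
Let $P$ be a finite obstruction for $\phi$. From a channel system $\BB$
with one channel and no guards, one can compute a plain system $\LL$ and a
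configuration $\sigma_0$ with empty channel such that
$\sigma_0\in\sem{\phi}$ iff $\BB$ is immortal.
\end{lemma}
\begin{proof}
Add to $\BB$ a location $\ell_0$ without rules. Besides the rules of $\BB$,
consider the \emph{free rules} $\ell\step{\surd}\ell'$ and
$\ell\step{c!m}\ell'$, for all locations $\ell,\ell'$ and messages $m$. One
free step can leave a configuration of $\BB$ unchanged. A sequence of free
steps leads from any configuration to any other, by losing the old contents
and writing the new.

The locations of $\LL$ are the pairs $(u,\ell)$, with $u$ a state of $P$
and $\ell$ a location of $\BB$. They carry the label of $u$. For every edge
$u\to u'$ of $P$, the system $\LL$ has the rule
$(u,\ell)\step{\mathit{op}}(u',\ell')$ whenever
\begin{itemize}
\item $u'$ is fragile and $\ell\step{\mathit{op}}\ell'$ is a rule of $\BB$,
or
\item $u'$ is solid and $\ell\step{\mathit{op}}\ell'$ is a free rule.
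\end{itemize}
We write configurations of $\LL$ as $(u,\beta)$, where $\beta$ is a
configuration of $\BB$. Let $\sigma_0=(u_0,(\ell_0,\varepsilon))$. Plays of
$\G(\LL)$ project to plays of $\G(P)$.

Assume that $\BB$ is not immortal. Adam copies his winning strategy for the
short game. His modal moves enter solid states, so he can make them without
changing $\beta$. No play has infinitely many modal moves of which almost
all enter fragile states, since this would give an infinite run of $\BB$.
Hence Adam wins by the ordinary condition, and $\sigma_0\notin\sem{\phi}$.

Assume that $\BB$ is immortal. Call $\beta$ high if $\BB$ has an infinite
run from $\beta$, and low otherwise. Then $(\ell_0,\varepsilon)$ is low.
Eve copies her winning strategy for the long game, taking the status of
$\beta$ as the mode.
\begin{itemize}
\item If $\beta$ is high, she can enter any successor $u'$ and keep it
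high. She leaves $\beta$ unchanged if $u'$ is solid, and follows an
infinite run if $u'$ is fragile.
\item If $\beta$ is low, her strategy enters a solid state. She takes the
first step of a shortest free path from $\beta$ to a high configuration,
and regards the new status as Adam's choice.
\item Adam's moves are legal in the long game, since a step of $\BB$ from a
low configuration leads to a low one.
\end{itemize}
The resulting play does not stall. Case (a) would decrease the distance to
the high configurations forever. Case (b) would give an infinite run of
$\BB$ from a low configuration. Hence Eve wins by the ordinary condition,
and $\sigma_0\in\sem{\phi}$.
\qed
\end{proof}

\subsection{The classification}

\begin{theorem}[Dichotomy]
\label{th-dichotomy}
Let $\phi$ be a formula of the modal $\mu$-calculus.
\begin{enumerate}
\item If $\phi$ has no obstruction, then $\MC(\phi)$ is in $\Pi^0_1$.
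\item If $\phi$ has an obstruction, then $\MC(\phi)$ is $\Sigma^0_1$-hard
under many-one reductions, already for plain systems started with an empty
channel.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case the refinement procedure answers ``no'' on all negative
instances, by Theorem~\ref{th-complete} and Lemma~\ref{lem-effective}. The
second case combines Lemmas~\ref{lem-obs}, \ref{lem-immortal}
and~\ref{lem-hard}.
\qed
\end{proof}

The two conclusions exclude each other, so having an obstruction depends
only on the meaning of $\phi$. Applying the theorem to $\phi$ and
$\neg\phi$ shows that $\MC(\phi)$ is decidable, $\Sigma^0_1$-complete,
$\Pi^0_1$-complete, or hard for both classes.

\begin{theorem}[Decidable formulae]
\label{th-local}
For every formula $\phi$, the following are equivalent:
\begin{enumerate}
\item $\MC(\phi)$ is decidable;
\item $\MC(\phi)$ is decidable for plain systems;
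\item neither $\phi$ nor $\neg\phi$ has an obstruction;
\item the refinement procedure stops on $(\LL,\sigma,\phi)$ for all $\LL$
and $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th-dichotomy} gives $2\Rightarrow3$, and
Theorem~\ref{th-complete} gives $3\Rightarrow4$. The implications
$4\Rightarrow1\Rightarrow2$ are immediate.
\qed
\end{proof}

The procedure takes $\phi$ as an input. So these formulae form the
\emph{largest} fragment of the modal $\mu$-calculus with a decidable
model-checking problem on LCS's, even when the formula is not fixed.

\paragraph*{\bf Computing the satisfying configurations.}
In regular model checking one wants the whole set $\sem{\phi}$. This set is
always a region. Indeed, let $X_q$ be the set of those $\sigma$ for which
Eve wins from $(\sigma,q)$. Membership of $\sigma$ in the sets $\Pre(X_q)$
and $\Pre(\Conf\setminus X_q)$ determines who wins each position
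$(\sigma,q')$ with $q'$ a modal node. Together with the label of $\sigma$,
this determines who wins $(\sigma,q_0)$. As every $\Pre(X)=\Pre(\Cu(X))$ is
a region, $\sem{\phi}$ is a Boolean combination of regions. This argument
is not effective, and the next theorem says when the region can be found.

\begin{theorem}[Computable formulae]
\label{th-global}
Let $b$ be a proposition that does not occur in $\phi$. The following are
equivalent:
\begin{enumerate}
\item the region $\sem{\phi}$ can be computed from the system;
\item it can be computed for plain systems;
\item neither $\EF(b\wedge\phi)$ nor $\EF(b\wedge\neg\phi)$ has an
obstruction.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly $1\Rightarrow2$. Under 2, we can compute
$\Pre^*(\sem{b}\cap\sem{\phi})$ and $\Pre^*(\sem{b}\setminus\sem{\phi})$
for plain systems. This decides both formulae in 3 on plain systems, so by
Theorem~\ref{th-dichotomy} they have no obstruction.

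Assume 3. Given $\LL$ and a region $R$, add a location $\ell_0$ that may
write arbitrary messages and then pass to any old location. Interpret $b$
as $R$. Then $\ell_0$ with empty channels satisfies $\EF(b\wedge\phi)$ iff
$R\cap\sem{\phi}\neq\emptyset$. So $R\cap\sem{\phi}=\emptyset$ is
semi-decidable by Theorem~\ref{th-dichotomy}, and likewise for $\neg\phi$.
Search in parallel for a region $R$ with $R\cap\sem{\neg\phi}=\emptyset$
and $(\Conf\setminus R)\cap\sem{\phi}=\emptyset$. The search succeeds
because $\sem{\phi}$ is a region.
\qed
\end{proof}

\paragraph*{\bf Recognizing the two fragments.}
Both criteria are effective, and the cost of Lemma~\ref{lem-obs} cannot be
avoided.

\begin{theorem}
\label{th-meta}
Given a formula $\phi$, each of the following questions is
EXPTIME-complete: ``Is $\MC(\phi)$ decidable?'' and ``Can $\sem{\phi}$ be
computed from the system?''
\end{theorem}
\begin{proof}
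Membership follows from Lemma~\ref{lem-obs} and Theorems~\ref{th-local}
and~\ref{th-global}. For hardness we reduce from unsatisfiability of
$\mu$-calculus expressions, which is EXPTIME-hard~\cite{FL79}. Given
$\psi$, take new propositions $a,b$ and put
\[
\phi=\Diamond(b\wedge\psi)\ \wedge\ \Diamond(\neg b\wedge\EF\EG a).
\]
If $\psi$ is unsatisfiable, then $\sem{\phi}$ is always empty and both
answers are positive.

Otherwise $\psi$ has a finite model. Take a plain instance of
$\MC(\EF\EG a)$ with empty channel. Add a copy of the finite model, using
$\surd$-rules, and let $b$ hold exactly in this copy. Add a new initial
location with $\surd$-rules to the old initial location and to a state of
the copy that satisfies $\psi$. The new instance satisfies $\phi$ iff the
old one was positive. By Example~\ref{ex-efeg} and
Theorem~\ref{th-dichotomy}, $\MC(\phi)$ is undecidable, so both answers are
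negative.
\qed
\end{proof}

\begin{remark}
The proofs are unchanged if losses are also allowed before a rule fires.
They also show that the same formulae are decidable for nondeterministic
lossy counter machines with labeled locations. There, regions are Boolean
combinations of upward-closed sets, free rules increment a counter or do
nothing, and immortality is undecidable by~\cite{May03}.
\qed
\end{remark}

\section{Applying the criterion}
\label{sec-appl}

\subsection{Branching-time properties}

Obstructions can often be excluded by inspection. An \emph{E-walk} is a
walk in the graph of $\phi$ that uses no edge out of a $\Box$-node. An
\emph{E-cycle} is a nonempty closed E-walk through a $\Diamond$-node. It is
even or odd according to its largest priority.

\begin{lemma}
\label{lem-inspect}
If no E-walk, possibly empty, leads from an odd E-cycle to an even E-cycle,
then $\phi$ has no obstruction.
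\end{lemma}
\begin{proof}
Suppose that Eve wins the long game on $P$. She uses the same strategy in
the short game, supplying Adam's choices of mode herself. After a modal
move of Adam she chooses low. After a modal move of her own in low mode,
she chooses high iff the play has run through an odd E-cycle since Adam's
last modal move (or since the start).

She wins all finite plays. If a play has finitely many modal moves, or
infinitely many by Adam, then neither game overrules the parity condition,
so she wins. Otherwise the play follows an E-walk after Adam's last modal
move, and it runs infinitely often through E-cycles of its own parity. If
the mode became high on this walk, it would stay high and the play would be
even. An even E-cycle would then follow an odd one, which is excluded. So
the mode stays low. Hence Eve enters only solid states and completes no odd
E-cycle, and she wins the short game.
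\qed
\end{proof}

If $\phi$ is guarded in the sense recalled in the introduction, then
$\EF(b\wedge\phi)$ and $\EF(b\wedge\neg\phi)$ have no even E-cycle. So
$\sem{\phi}$ is computable, as shown in~\cite{BBS06}. The following
formulae are not guarded.
\begin{itemize}
\item For $\AF a$, the lemma applies to the formula and to its negation, so
it is decidable. Its region is not computable, because relabeling
Example~\ref{ex-efeg} gives an obstruction for $\EF(b\wedge\EG\neg a)$.
This recovers results of~\cite{AJ96a,May03}.
\item For $\Diamond\AF a$, the lemma applies to
$\EF(b\wedge\Diamond\AF a)$ and to $\EF(b\wedge\Box\EG\neg a)$. So the
region is computable.
\item $\EF\EG a$ is $\Sigma^0_1$-complete, by Example~\ref{ex-efeg} and
because its negation has no $\Diamond$.
\end{itemize}
The condition of Lemma~\ref{lem-inspect} is not necessary. The disjunction
of the properties in~\eqref{eq-intro} violates it, but is equivalent to
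$\EG\top$ and hence decidable. The formula $\EF\EG a\vee\EGF a'$ has the
same shape and is undecidable, as one sees by making $a'$ false. More
generally, Theorem~\ref{th-meta} shows that no polynomial-time test
recognizes the decidable formulae.

\subsection{Linear-time properties}

Call a system \emph{deadlock-free} if every location has an unguarded rule
that is not a read. The \emph{trace} of a run is its sequence of labels. We
equip $(2^{\AP})^\omega$ with the usual topology, in which the closed sets
are the safety properties and the open sets are the guarantee properties.

\begin{theorem}[Decidable $\omega$-regular properties]
\label{th-linear}
Fix an $\omega$-regular set $R\subseteq(2^{\AP})^\omega$. Consider the
problem whether all infinite runs from a given configuration of a given
deadlock-free system have their trace in $R$. If $R$ is the intersection of
an open and a closed set, the problem is decidable. Otherwise it is
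$\Pi^0_1$-complete, already for plain deadlock-free systems.
\end{theorem}
\begin{proof}
Let $D$ be a deterministic parity automaton for the complement $U$ of $R$.
Let $\phi_D$ be the formula in which Eve repeatedly names the current
label, which Adam may check, advances $D$, and makes a modal move. The
priorities are those of $D$. This formula says that some infinite run has
its trace in $U$. As $\neg\phi_D$ has no $\Diamond$, our problem is in
$\Pi^0_1$ by Lemma~\ref{lem-inspect} and Theorem~\ref{th-dichotomy}.

Let $O$ be the interior of $U$, and let $C$ be the closure of
$U\setminus O$. Both are $\omega$-regular. If $U=O'\cup C'$ with $O'$ open
and $C'$ closed, then $U\setminus O\subseteq C'$, so $C\subseteq U$.
Conversely, $C\subseteq U$ gives $U=O\cup C$. Thus the condition on $R$
says that $C\subseteq U$.

Assume $C\subseteq U$. Without deadlocks, some run has its trace in $O$ iff
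some finite path spells a word all of whose infinite extensions lie in $U$.
Some run has its trace in $C$ iff some infinite path spells only prefixes
of words of $C$. Using finite automata for these two sets of finite words,
both conditions are expressed like $\phi_D$, without $\Box$. The first
formula has only odd cycles and the second only even ones. They are
decidable by Lemma~\ref{lem-inspect} and Theorem~\ref{th-local}.

Assume $C\not\subseteq U$. Pick $uv^\omega\in C\setminus U$, with $u,v$
nonempty, such that $D$ reaches the same state after $u$ and after $uv$. By
definition of $C$, some word of $U\setminus O$ begins with $u$. We may take
it of the form $uxy^\omega$, with $x,y$ nonempty, such that $D$ reaches the
same state after $ux$ and after $uxy$.

Build $P$ from a solid lasso spelling $uv^\omega$, which starts at the
initial state, and a fragile lasso spelling $xy^\omega$. Add an edge from
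the last state of the $v$-loop to the first fragile state. All paths from
the initial state to a given fragile state $g$ lead $D$ to the same state,
which is also reached by a prefix of $uxy^\omega$. Since
$uxy^\omega\notin O$, some ultimately periodic word is rejected from that
state. Add an edge from $g$ to a new solid lasso spelling such a word.

An infinite path from the initial state of $P$ has its trace in $U$ iff it
eventually stays in fragile states. So Adam wins the short game for
$\phi_D$ by challenging wrong labels. In the long game Eve follows the
first solid lasso until the mode is high, and then goes on to the fragile
lasso and stays there. Hence $P$ is an obstruction. Every state of $P$ has
a solid successor, so the system built in Lemma~\ref{lem-hard} is
deadlock-free. Lemma~\ref{lem-immortal} gives the lower bound.
\qed
\end{proof}

\section{Conclusion}

On lossy channel systems, a property of the modal $\mu$-calculus can be
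undecidable for only one reason: the property or its negation detects,
through a finite obstruction, whether a hidden lossy machine is immortal.
In all other cases finite abstractions suffice. The existence of an
obstruction is a satisfiability question, so both the decidable formulae
and those with computable regions can be recognized.

Three questions remain open. The proof of Theorem~\ref{th-complete} is by
compactness and gives no bound on the refuting set, so we do not know
whether some decidable formula is substantially harder than reachability.
We also do not know whether every formula without an obstruction is
equivalent to one that meets the condition of Lemma~\ref{lem-inspect}.
Finally, the calculus of~\cite{BBS06} has explicit closure operators, and
uses perfect steps to describe asymmetric and probabilistic games. Our
classification does not cover these operators, and it would be interesting
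to find the right notion of obstruction for them.

\end{document}
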